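# Learning the Best Stationary Kernel at a Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a cube of fixed dimension when the kernel is known only to be stationary. We show that one semidefinite program matches the approximation–estimation trade-off of the best stationary kernel, up to a single logarithm of the resolution, and that this logarithm is necessary. A second version tolerates adversarial noise and uses a number of queries nearly linear in the effective dimension of the unknown kernel. Both results rest on a weighted Hankel nuclear norm that adapts to all stationary kernels at once. We apply them to random fields with unknown covariance and to spectral mixtures.

## 1 Introduction

Many kernels used in practice are stationary, that is, of the form $k(x-x')$. Gaussian, Matérn, band-limited and spectral mixture kernels are examples. The choice of $k$ encodes smoothness, periodicity and the relevant directions of the input, and it can change the learning rate by polynomial factors.

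For a given kernel, the usual benchmark for learning $f^*$ on $[0,1]^D$ from $m$ examples is

$$
\mathcal A(k,f^*)+\frac{d(k)}m,\qquad \mathcal A(k,y)=\inf_{f}\big\{\|f-y\|^2+\|f\|_k^2\big\},\qquad d(k)=\sum_j\frac{\mu_j}{1+\mu_j}.\tag{1}
$$

Here the $\mu_j$ are the eigenvalues of $k$ on the cube, and $d(k)$ is its effective dimension [4]. A ridge parameter $\lambda$ is included by replacing $k$ with $k/\lambda$.

We ask whether an efficient learner can compete with the infimum of (1) over **all** stationary kernels, and at what price. This family is indexed by all finite symmetric spectral measures. To our knowledge, earlier guarantees of this type require a known kernel, a restricted family, or a search whose cost is exponential in the number of spectral components.

We answer the question for every fixed $D$. The estimator is a step function $g$ on $N$ cells, regularized by

$$
R(g)=\|\mathcal H(g)\|_*,\tag{2}
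$$

where $\mathcal H$ is a multilevel Hankel transform whose weights grow toward the boundary. Our results are as follows.

- Every stationary kernel is represented in the variational form of (2), with its effective dimension preserved up to a constant.
- A program of size $\mathrm{poly}(N,m)$ has squared error $O\big(\inf_k\{\mathcal A(k,f^*)+d(k)\log N/m\}\big)$, where $k$ ranges over all stationary kernels that the grid resolves. No estimator can remove the factor $\log N$.
- With $s\,\mathrm{polylog}(sN)$ non-adaptive queries and adversarial noise, a second program is within a constant factor of the best such kernel with $d(k)\le s$.
- As a consequence, a stationary field of unknown covariance can be reconstructed from nearly $s$ point values within a constant factor of its $s$-term Karhunen–Loève error, plus discretization error.

## 2 Notation

The letters $C,c$ denote positive constants that depend only on $D$. The norm $\|\cdot\|$ is that of $L^2([0,1]^D)$ with Lebesgue measure. For matrices, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms, and $\dagger$ is the pseudo-inverse.

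A *stationary kernel* is a continuous real positive definite function $k$ on $\mathbb R^D$. Its reproducing kernel Hilbert space is $\mathcal F_k$, with norm $\|\cdot\|_k$.

For a positive trace-class operator $S$, put $\mathrm{df}(S)=\operatorname{tr}S(I+S)^{-1}$. This function is concave, monotone and unitarily invariant, and $\mathrm{df}(tS)\le t\,\mathrm{df}(S)$ for $t\ge1$. Its value at the integral operator of $k$ on the cube is $d(k)$.

Let $n\ge4$ be a power of two, $N=n^D$ and $G=\{0,\dots,n-1\}^D$. Let $V$ be the space of functions that are constant on each cell $(t+[0,1)^D)/n$, $t\in G$. We write $g_t$ for the values of $g\in V$, and $\Pi$ for the orthogonal projection onto $V$. Define

$$
\mathcal A_n(k,y)=\inf_{f\in\mathcal F_k}\big\{\|\Pi f-y\|^2+\|f\|_k^2\big\}.
$$

We call $k$ *resolved* if $k(0)-k(u)\le1$ whenever $\|u\|_\infty\le1/n$. In that case $|f(x)-f(x')|^2\le2\|f\|_k^2$ within each cell. This observation and Pythagoras' theorem give, respectively,

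$$
\mathcal A_n(k,y)\le5\,\mathcal A(k,y)\ \text{ for resolved }k,\qquad \mathcal A_n(k,y)\le\mathcal A(k,y)+\|y-\Pi y\|^2\ \text{ for all }k.\tag{3}
$$

Every stationary kernel is resolved for large $n$. If $k_0(0)=1$ and the spectrum of $k_0$ lies in the centered ball of radius $W$, then $k_0/\lambda$ is resolved once $n\ge W\sqrt{D/\lambda}$.

## 3 Related Work

Convex formulations of kernel learning go back to [11, 15]. The bounds of [20] have rate $m^{-1/2}$ and depend on the pseudo-dimension of the kernel family, which for stationary kernels on the grid is of order $N$. The fast rates of [10] concern a finite dictionary of kernels and depend on how weakly the corresponding spaces are correlated.

On a torus, all stationary kernels share the Fourier eigenbasis, and thresholding [7] adapts to them at a logarithmic cost. The cube has no common eigenbasis. A single off-grid sinusoid belongs to a kernel with $d(k)\le2$, although its Fourier coefficients decay slowly.

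The closest results are those of Avron et al. [2] and of Meyer and Musco [14]. The former reconstruct a signal on an interval from $\tilde O(d(k))$ queries under adversarial noise. Their sampling density is universal, but their reconstruction needs $k$. The latter allow $k$ to be one of $M$ candidates, try every candidate, and pay a factor $\log M$ in queries. For a net of spectral mixtures [22] with $r$ components, $\log M$ grows linearly in $r$, so the search is exponential in $r$. Theorem 7 covers all stationary kernels in any fixed dimension, without a search.

For purely atomic spectra, [5] analyzes Hankel nuclear norm completion under incoherence, and [6] gives an algorithm that needs no frequency gap. Adaptive filters denoise fully observed signals with unknown shift-invariant structure [8]. For an unknown recurrence of order $s$ on $n$ points, Ostrovskii [17] obtains total squared error $O(s\log n\log^2(es)\log(en/s))$ at unit noise level. Both [17] and [13] treat the boundary one scale at a time. We place all scales in one matrix, which avoids paying for their number.

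Lemma 4 is an elementary multivariate analogue of one direction of Peller's description of trace-class Hankel operators [18]. The variational formula below is due to [1]. It is combined with a Hankel transform of a multiway array in [16].

## 4 Variational Framework

Let $J=\{0,\dots,n/2-1\}^D$. For $e\in\{0,1\}^D$, let $\rho_e$ be the reflection of $G$ that replaces $t_\nu$ by $n-1-t_\nu$ in each coordinate with $e_\nu=1$. For $g\in V$ and $i,j\in J$, set

$$
a_i=\prod_{\nu=1}^D\frac1{\sqrt{n(i_\nu+1)}},\qquad \mathcal H_e(g)_{ij}=\sqrt{a_ia_j}\;g_{\rho_e(i+j)},\qquad \mathcal H(g)=\bigoplus_e\mathcal H_e(g).
$$

Thus $\mathcal H(g)$ is an $N\times N$ matrix with one diagonal block for each corner of the cube.

**Lemma 1** ([1]). *Every real matrix $Z$ satisfies*

$$
\|Z\|_*^2=\min\big\{\operatorname{tr}(\Theta)\,\langle\Theta^\dagger Z,Z\rangle:\ \Theta\succeq0,\ \operatorname{range}Z\subseteq\operatorname{range}\Theta\big\}.
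$$

Each $\Theta$ defines a quadratic regularizer $\langle\Theta^\dagger\mathcal H(g),\mathcal H(g)\rangle$, so penalizing $R$ amounts to learning a kernel. The next theorem shows that this family is rich enough.

**Theorem 2.** *For every stationary kernel $k$ there is a matrix $\Theta\succeq0$ with $\mathrm{df}(\Theta)\le6^Dd(k)$ such that, for all $f\in\mathcal F_k$, the matrix $Z=\mathcal H(\Pi f)$ satisfies*

$$
\operatorname{range}Z\subseteq\operatorname{range}\Theta,\qquad \langle\Theta^\dagger Z,Z\rangle\le3^D\|f\|_k^2.
$$

It follows that the triangle inequality for $R$ is nearly an equality at $\Pi f$.

**Corollary 3.** *Let $B=4\cdot7^D$. For every stationary $k$, every $f\in\mathcal F_k$ and every $h\in V$,*

$$
R(\Pi f)+R(h)-R(\Pi f+h)\le B\sqrt{d(k)}\,\big(\|h\|+\|f\|_k\big).\tag{4}
$$

Appendix A proves both statements.

We also need the unit ball of $R$ to be small. For $\ell\in\Lambda=\{1,2,4,\dots,n/2\}$, let $Q_\ell=\{\lfloor\ell/2\rfloor,\dots,\ell-1\}$. For $\ell\in\Lambda^D$, let $Q_\ell=\prod_\nu Q_{\ell_\nu}$. The sets $\rho_e(Q_\ell)$ partition $G$. We identify them with the corresponding unions of cells and call them *boxes*. There are $q=(2\log_2n)^D$ boxes.

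**Lemma 4.** *Let $A=2\cdot12^D$. There is a family of at most $2N^2$ functions $\psi_\alpha\in V$ with the following properties.*

1. *Each $\psi_\alpha$ is supported on one box $Q$, and $|\psi_\alpha|\le\mathrm{vol}(Q)^{-1/2}$.*
2. *Every $h\in V$ can be written as $h=\sum_\alpha c_\alpha\psi_\alpha$ with $\sum_\alpha|c_\alpha|\le A\,R(h)$.*

Appendix B contains the proof. In particular, $R$ is a norm.

## 5 Proposed Algorithm

Let $(X_i,Y_i)_{i\le m}$ be independent copies of $(X,Y)$, where $|Y|\le1$ and $X$ has an unknown density on the cube with values in $[1/\kappa,\kappa]$. Put $f^*(x)=\mathbb E[Y\mid X=x]$. Let $\varphi$ be the Huber function, equal to $u^2$ for $|u|\le2$ and to $4|u|-4$ otherwise.

> **Algorithm 1: regression with an unknown stationary kernel**
>
> **Input:** the examples, $n$, $\kappa$, and $\delta\in(0,1)$.
>
> 1. Set $L=\log(4N^2/\delta)$, $\eta=\sqrt{L/m}$ and $\tau=64\kappa A\eta$.
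> 2. Let $\Omega$ be the union of the boxes of volume at least $\eta^2$.
> 3. Return a minimizer $\hat g$ over $V$ of
>
> $$\frac1m\sum_{i=1}^m1_\Omega(X_i)\,\varphi\big(g(X_i)-Y_i\big)+\big\|(|g|-1)_+\big\|^2+\tau R(g).\tag{5}$$

**Theorem 5.** *With probability at least $1-\delta$,*

$$
\|\hat g-f^*\|^2\le\inf_{k\ \mathrm{stationary}}\Big\{60\kappa^2\,\mathcal A_n(k,f^*)+C\kappa^4\,\frac{d(k)\log(N/\delta)}m\Big\}.
$$

The proof is in Appendix C. By (3), this is the benchmark (1) with one extra logarithm. That logarithm is forced by not knowing the kernel.

**Theorem 6.** *Let $n\ge C$, let $s$ be an integer with $1\le s\le n^{1/4}$, and let $m\ge s\log^2N$. For every estimator $\hat f$ there are a distribution with $X$ uniform and $|Y|\le1$, and a resolved stationary kernel $k$, such that*

$$
d(k)\le2s,\qquad \|f^*\|_k^2\le\frac sm,\qquad \mathbb P\Big(\|\hat f-f^*\|^2\ge\frac{c\,s\log N}m\Big)\ge\frac12.
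$$

*On these instances, an estimator that knows $k$ has expected squared error at most $s/m$.*

Appendix D gives the construction.

We next consider the query model of [2, 14]. The learner may evaluate a fixed square-integrable function $y$, which is a signal plus arbitrary noise. The noise may be unbounded, but it is chosen before the query points. Our sampling density is a product version of the one in [2].

> **Algorithm 2: reconstruction with an unknown stationary kernel**
>
> **Input:** query access to $y$, the integers $n$ and $m$, and a budget $s\ge1$.
>
> 1. Draw $X_1,\dots,X_m$ independently, each by choosing one of the $q$ boxes uniformly and then a uniform point in it. Let $p$ be their density.
> 2. Write $\|h\|_m^2=\frac1m\sum_ih(X_i)^2/p(X_i)$.
> 3. Return a minimizer $\hat g$ over $V$ of $\ \|g-y\|_m+R(g)/(4B\sqrt s)$.

**Theorem 7.** *Let $m\ge Cqs\big(\log N\,\log^2(qs)+\log(1/\delta)\big)$. There is an event $E$ of probability at least $1-\delta$, depending only on the query points, such that for every $y$,*

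$$
\mathbb E\big[1_E\|\hat g-y\|^2\big]\le82\inf\big\{\mathcal A_n(k,y):\ k\text{ stationary},\ d(k)\le s\big\}.
$$

This is proved in Appendix E.

**Remark 8 (computation and scope).** Both algorithms are semidefinite programs of size $\mathrm{poly}(N,m)$. Solving them to objective accuracy $\epsilon$ adds $12\kappa\epsilon$ to the bound of Theorem 5, and $4\epsilon$ to the root mean square error in Theorem 7. The running time is polynomial in the resolution, whereas that of [6], for atomic spectra, is polylogarithmic in the bandwidth. Our constants grow exponentially with $D$. We do not claim that the logarithmic factors in Theorem 7 are optimal.

## 6 Applications

### 6.1 Random Fields with Unknown Covariance

Let $y$ be a centered, measurable random field, independent of the query points, with continuous stationary covariance $k_0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $k_0$ on the cube. The least mean squared error of a rank-$s$ linear reconstruction that knows $k_0$ is the Karhunen–Loève tail $T_s=\sum_{j>s}\mu_j$.

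Take $\lambda=T_s/s$ and $k=k_0/\lambda$, letting $\lambda\downarrow0$ if $T_s=0$. Then $d(k)\le s+T_s/\lambda\le2s$. In an orthonormal eigenbasis $(e_j)$,

$$
\mathbb E\,\mathcal A(k,y)=\sum_j\frac{\lambda}{\lambda+\mu_j}\,\mathbb E\langle y,e_j\rangle^2=\lambda\,d(k)\le2T_s.
$$

Apply Theorem 7 conditionally on $y$, with budget $2s$, and use (3). This gives

$$
\mathbb E\big[1_E\|\hat g-y\|^2\big]\le164\,T_s+82\,\mathbb E\|y-\Pi y\|^2.
$$

Neither the query points nor the reconstruction depend on the covariance.

### 6.2 Spectral Mixtures and Ridge Functions

The effective dimension is subadditive, because $\operatorname{tr}S_1(I+S_1+S_2)^{-1}\le\mathrm{df}(S_1)$. Multiplying a kernel by $\cos(\omega\cdot u)$ at most doubles it. Indeed, the integral operator $K$ becomes $M_1KM_1+M_2KM_2$, where $M_1$ and $M_2$ multiply by $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ and are contractions.

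Suppose now that

$$
f^*(x)=\sum_{j=1}^rf_j(x)\cos(\omega_j\cdot x+b_j),\qquad f_j\in\mathcal F_{k_j}.
$$

For $k(u)=\sum_jk_j(u)\cos(\omega_j\cdot u)$ we have $\|f^*\|_k^2\le\sum_j\|f_j\|_{k_j}^2$ and $d(k)\le2\sum_jd(k_j)$. For fixed $\kappa$, Theorem 5 therefore bounds the squared error by a constant times

$$
\|f^*-\Pi f^*\|^2+\sum_{j=1}^r\Big(\|f_j\|_{k_j}^2+\frac{d(k_j)L}m\Big).
$$

The frequencies may be arbitrarily close, and the program does not depend on $r$, the $k_j$ or the $\omega_j$.

For example, let $f_j(x)=\phi_j(\theta_j\cdot x)$, with unknown unit vectors $\theta_j$ and $\|\phi_j\|_{H^\beta(\mathbb R)}\le1$ for some $\beta\ge1$. Take $k_j(u)=k_\beta(\theta_j\cdot u)/\lambda$, where $k_\beta$ is the Matérn kernel of $H^\beta(\mathbb R)$. The image of Lebesgue measure on the cube under $x\mapsto\theta_j\cdot x$ has density at most $\sqrt D$ on an interval of length at most $\sqrt D$. The standard Sobolev eigenvalue bound then gives $d(k_j)=O(\lambda^{-1/(2\beta)})$.

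Optimizing over $\lambda$ yields the one-dimensional rate $O\big(r(L/m)^{2\beta/(2\beta+1)}\big)$. The $\phi_j$ are bounded and $\frac12$-Hölder, so a resolution polynomial in $m$, $r$ and $\max_j|\omega_j|$ makes the discretization term smaller than this rate.

## Appendix A: Proof of Kernel Representation (Theorem 2 and Corollary 3)

We first record two properties of the weights:

$$
\sum_{i\in J}a_i\le2^{D/2},\qquad \|\mathcal H(h)\|_F^2\le(2\pi)^D\|h\|^2.\tag{6}
$$

The first follows from $\sum_{r\le n/2}r^{-1/2}\le2\sqrt{n/2}$. For the second, convexity gives

$$
\sum_{r=1}^{M-1}\frac1{\sqrt{r(M-r)}}\le\int_0^M\frac{du}{\sqrt{u(M-u)}}=\pi.
$$

Hence $\sum_{i+j=t}a_ia_j\le\pi^D/N$ for every $t$, and each of the $2^D$ blocks has squared Frobenius norm at most $\pi^D\|h\|^2$.

**Proof of Theorem 2.** Write $k_x=k(\cdot-x)$ and $\Sigma=\int_{[0,1]^D}k_x\otimes k_x\,dx$. This operator on $\mathcal F_k$ has the same nonzero eigenvalues as the integral operator, so $\mathrm{df}(\Sigma)=d(k)$.

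Fix $e$. For $t\in G$, let $v_t\in\mathcal F_k$ be the average of $k_x$ over the cell $\rho_e(t)$. Then $\langle f,v_t\rangle_k=(\Pi f)_{\rho_e(t)}$. Since $\|\Pi f\|\le\|f\|$ for all $f$,

$$
\frac1N\sum_{t\in G}v_t\otimes v_t\preceq\Sigma.
$$

By stationarity, translations act unitarily on $\mathcal F_k$. Thus there are unitaries $U_j$ with $U_jv_i=v_{i+j}$ for all $i,j\in J$.

Define $\Phi:\mathcal F_k\to\mathbb R^J$ by $(\Phi f)_i=\sqrt{a_i}\langle f,v_i\rangle_k$. Put $\Theta_e=\Phi\Phi^*$ and $S=\Phi^*\Phi=\sum_ia_i\,v_i\otimes v_i$. Averaging over translations flattens the weights:

$$
\frac1{|J|}\sum_{j\in J}U_jSU_j^*=\frac{2^D}N\sum_{i,j\in J}a_i\,v_{i+j}\otimes v_{i+j}\preceq2^D\Big(\sum_ia_i\Big)\Sigma\preceq2^{3D/2}\Sigma.
$$

Unitary invariance, concavity and monotonicity of $\mathrm{df}$ now give

$$
\mathrm{df}(\Theta_e)=\mathrm{df}(S)\le\mathrm{df}(2^{3D/2}\Sigma)\le2^{3D/2}d(k).
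$$

Column $j$ of $\mathcal H_e(\Pi f)$ equals $\sqrt{a_j}\,\Phi U_j^*f$, which lies in the range of $\Theta_e$. The operator $\Phi^*(\Phi\Phi^*)^\dagger\Phi$ is an orthogonal projection. Therefore

$$
\big\langle\Theta_e^\dagger\mathcal H_e(\Pi f),\mathcal H_e(\Pi f)\big\rangle\le\sum_ja_j\|U_j^*f\|_k^2\le2^{D/2}\|f\|_k^2.
$$

Take $\Theta=\bigoplus_e\Theta_e$, sum over $e$, and use $2^{5/2}\le6$ and $2^{3/2}\le3$. ∎

**Proof of Corollary 3.** Write $d=d(k)$ and $Z=\mathcal H(\Pi f)$. Let $P$ project onto the eigenspaces of $\Theta$ with eigenvalue greater than one. Both $r=\operatorname{rank}P$ and $\operatorname{tr}(I-P)\Theta$ are at most $2\,\mathrm{df}(\Theta)\le2\cdot6^Dd$.

Put $Z_0=PZ$ and $Z_1=(I-P)Z$. Lemma 1, applied to $Z_1$ and $(I-P)\Theta$, gives

$$
\|Z_1\|_*^2\le2\cdot18^D\,d\,\|f\|_k^2.
$$

Split $M=\mathcal H(h)$ as in [19]. Let $P'$ and $P''$ project onto the column and row spaces of $Z_0$, and put $M_2=(I-P')M(I-P'')$ and $M_1=M-M_2$. Then $\operatorname{rank}M_1\le2r$, $\|M_1\|_F\le\|M\|_F$, and $\|Z_0+M_2\|_*=\|Z_0\|_*+\|M_2\|_*$. By the triangle inequality,

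$$
\|Z+M\|_*\ge\|Z\|_*+\|M\|_*-2\|Z_1\|_*-2\|M_1\|_*.
$$

Finally, (6) gives $\|M_1\|_*\le\sqrt{2r}\,\|M\|_F\le2(12\pi)^{D/2}\sqrt d\,\|h\|$. Both $18$ and $12\pi$ are less than $49$, which proves (4). ∎

## Appendix B: Proof of the Atomic Decomposition (Lemma 4)

We treat the corner $e=0$; the others follow by reflection. For $\ell\in\Lambda$, let $I_\ell=\{\lfloor\ell/8\rfloor,\dots,\ell-1\}$, and take products for $\ell\in\Lambda^D$.

In one dimension, $i\in I_\ell$ forces $i+1\le\ell<8(i+1)$, which holds for at most three powers of two. Hence each $i\in J$ belongs to at most $3^D$ of the sets $I_\ell$.

Define the window

$$
w_\ell(t)=\sum_{i,j\in I_\ell,\ i+j=t}\sqrt{a_ia_j}.
$$

In one dimension, for $t\in Q_\ell$, this sum has $t+1-2\lfloor\ell/8\rfloor\ge\ell/4$ terms, each at least $(n\ell)^{-1/2}$. Taking products gives

$$
w_\ell(t)\ge4^{-D}\,\mathrm{vol}(Q_\ell)^{1/2}\qquad(t\in Q_\ell).\tag{7}
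$$

Both $I_\ell$ and the support of $w_\ell$ embed in the group $\Gamma_\ell=\prod_\nu\mathbb Z/(2\ell_\nu)$. For each character $\chi$ of $\Gamma_\ell$, put $u_{\ell,\chi}=|\Gamma_\ell|^{-1/2}\,\bar\chi\,1_{I_\ell}\in\mathbb C^J$ and

$$
\gamma_{\ell,\chi}=u_{\ell,\chi}^{\mathsf T}\,\mathcal H_0(h)\,u_{\ell,\chi}=\frac1{|\Gamma_\ell|}\sum_tw_\ell(t)\,h_t\,\bar\chi(t).
$$

By Fourier inversion,

$$
h\,1_{Q_\ell}=\sum_\chi\big(4^D\gamma_{\ell,\chi}\big)\,\frac{\chi\,1_{Q_\ell}}{4^Dw_\ell}.\tag{8}
$$

For $v\in\mathbb R^J$, Parseval's identity gives

$$
\sum_{\ell,\chi}|u_{\ell,\chi}^{\mathsf T}v|^2=\sum_\ell\|v1_{I_\ell}\|_2^2\le3^D\|v\|_2^2.
$$

Expand $\mathcal H_0(h)$ in its singular vectors and apply Cauchy–Schwarz to each term. This yields $\sum_{\ell,\chi}|\gamma_{\ell,\chi}|\le3^D\|\mathcal H_0(h)\|_*$.

Let the $\psi_\alpha$ be the real and imaginary parts of the fractions in (8), over all corners. They satisfy property 1 by (7). Taking real parts in (8) and summing over boxes gives property 2, with coefficient sum at most $\sqrt2\cdot12^DR(h)$. Since $|\Gamma_\ell|\le4^D|Q_\ell|$, there are at most $2\cdot4^DN\le2N^2$ functions. ∎

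## Appendix C: Proof of the Oracle Inequality (Theorem 5)

Fix $k$ and $f\in\mathcal F_k$. Write $g=\Pi f$, $b=\|g-f^*\|$ and $d=d(k)$. For $z\in V$, let $\bar z$ be $z$ clipped to $[-1,1]$, and define

$$
\mathcal E(z)=\mathbb E\Big[1_\Omega(X)\big(\varphi(z(X)-Y)-(f^*(X)-Y)^2\big)\Big]+\|z-\bar z\|^2.
$$

Up to an additive constant, this is the expectation of the first two terms of (5).

**Step 1: comparison with the squared error.** We have $(\bar z-Y)^2\le\varphi(z-Y)\le(z-Y)^2$ and $|z-\bar z|\le|z-f^*|$. Consequently,

$$
\kappa^{-1}\|1_\Omega(\bar z-f^*)\|^2+\|z-\bar z\|^2\le\mathcal E(z)\le2\kappa\|z-f^*\|^2.\tag{9}
$$

Let $z=g+h$. Since $|\bar z-\bar g|\le\min(2,|h|)$, we have $(\bar z-f^*)^2\le2(g-f^*)^2+4|h|$ pointwise.

An atom supported outside $\Omega$ has $L^1$ norm at most $\eta$. Lemma 4 therefore gives $\int_{\Omega^c}|h|\le A\eta R(h)$. Combining this with (9),

$$
\|z-f^*\|^2\le2\kappa\,\mathcal E(z)+4b^2+8A\eta R(h).
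$$

By the choice of $\tau$, it follows that

$$
\mathcal E(g+h)\ge\frac{\|g+h-f^*\|^2}{2\kappa}-2b^2-\frac\tau{16}R(h).\tag{10}
$$

**Step 2: the empirical process.** Fix $\varrho>0$. Let $\Delta$ be the supremum, over $R(h)\le\varrho$, of the absolute difference between the empirical and true means of

$$
1_\Omega(X)\big[\varphi(g(X)+h(X)-Y)-\varphi(g(X)-Y)\big].
$$

The function $\varphi$ is $4$-Lipschitz. We apply symmetrization and the contraction principle [12, Lemma 6.3 and Theorem 4.12], each of which costs a factor two, and then Lemma 4. For every convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$ and independent random signs $\varepsilon_i$, this gives

$$
\mathbb E\,\Psi(\Delta)\le\mathbb E\,\Psi\Big(\frac{16A\varrho}m\max_\alpha\Big|\sum_{i=1}^m\varepsilon_i(1_\Omega\psi_\alpha)(X_i)\Big|\Big).
$$

The variable $\xi=\eta\,\varepsilon_i(1_\Omega\psi_\alpha)(X_i)$ is symmetric, with $|\xi|\le1$ and $\mathbb E\xi^2\le\kappa\eta^2$. Hence $\mathbb Ee^\xi\le1+\kappa\eta^2$. Taking $\Psi(u)=\exp\big(m\eta u/(16A\varrho)\big)$ yields $\mathbb E\Psi(\Delta)\le4N^2e^{\kappa L}$. By Markov's inequality, with probability at least $1-\delta$,

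$$
\Delta\le16A(\kappa+1)\eta\varrho\le\tau\varrho/2.\tag{11}
$$

**Step 3: localization.** We use the convexity argument of [21]. Let $\hat h=\hat g-g$ and $h=\hat h\min\{1,\varrho/R(\hat h)\}$, with $h=0$ if $\hat h=0$. By convexity, the objective (5) at $g+h$ is at most its value at $g$. On the event (11), inequalities (4) and (9) then give

$$
\mathcal E(g+h)+\tau R(h)\le2\kappa b^2+\frac{\tau\varrho}2+\tau B\sqrt d\,\big(\|h\|+\|f\|_k\big).
$$

Put $\zeta=\|g+h-f^*\|$, so that $\|h\|\le\zeta+b$. We have

$$
\tau B\sqrt d\,\zeta\le\frac{\zeta^2}{4\kappa}+\kappa\tau^2B^2d,\qquad \tau B\sqrt d\,\big(b+\|f\|_k\big)\le b^2+\|f\|_k^2+\frac{\tau^2B^2d}2.
$$

Together with (10), these imply

$$
\frac{\zeta^2}{4\kappa}+\frac{15}{16}\tau R(h)\le w+\frac{\tau\varrho}2\qquad\text{for every }w>5\kappa b^2+\|f\|_k^2+2\kappa\tau^2B^2d.
$$

Fix such a $w$ and make the deterministic choice $\varrho=4w/\tau$. The right side equals $3w=\frac34\tau\varrho$. Thus $R(h)\le\frac45\varrho$, which forces $h=\hat h$. We conclude that $\|\hat g-f^*\|^2\le12\kappa w$ with probability at least $1-\delta$.

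The estimator does not depend on $(k,f,w)$. Let $w$ decrease to its infimum over all admissible triples, and use continuity of probability along decreasing events. Substituting $\tau^2=(64\kappa A)^2L/m$ and $L\le3\log(N/\delta)$ proves the theorem. ∎

## Appendix D: Proof of the Lower Bound (Theorem 6)

Let $F=\lfloor\sqrt n\rfloor^D$ be the number of frequencies $\omega\in\{1,\dots,\lfloor\sqrt n\rfloor\}^D$. The functions $\sqrt2\cos(2\pi\omega\cdot x)$ and $\sqrt2\sin(2\pi\omega\cdot x)$ are orthonormal.

There are at least $(F/s)^s\ge(\sqrt F/2)^s$ sets of $s$ frequencies. At most $2^sF^{s/4}$ of them have symmetric difference smaller than $s/2$ with a given one. For large $n$, greedy selection therefore gives a family $\mathcal S$ of at least $N^{s/10}$ sets whose pairwise symmetric differences have size at least $s/2$.

Put $\sigma^2=c_0\log N/m$, where $c_0\le1/40$ depends only on $D$. For $S\in\mathcal S$, define

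$$
f_S(x)=\sigma\sum_{\omega\in S}\pm\sqrt2\cos(2\pi\omega\cdot x),\qquad k_S(u)=2\log N\sum_{\omega\in S}\cos(2\pi\omega\cdot u).
$$

By the Salem–Zygmund inequality [9, Chapter 6], the signs can be chosen so that $\|f_S\|_\infty\le C\sigma\sqrt{s\log N}$. Since $m\ge s\log^2N$, this is at most one when $c_0$ is small.

The kernel $k_S$ has rank $2s$, and $\|f_S\|_{k_S}^2=s\sigma^2/\log N\le s/m$. It is resolved for large $n$, because $k_S(0)-k_S(u)\le4\pi^2D^2s\log N/n$ whenever $\|u\|_\infty\le1/n$.

Let $X$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $f_S(X)$. The Kullback–Leibler divergence of one example from the law with conditional mean zero is at most the $\chi^2$ divergence, which equals $\|f_S\|^2=s\sigma^2$. By Fano's inequality, every method of identifying a uniformly random $S$ fails with probability at least

$$
1-\frac{c_0s\log N+\log2}{(s/10)\log N}\ge\frac12.
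$$

Distinct members of the family satisfy $\|f_S-f_{S'}\|^2\ge s\sigma^2/2$. A squared error below $s\sigma^2/8$ would therefore identify $S$, which proves the lower bound.

A learner that knows $k_S$ also knows $S$. It can estimate each of the $s$ cosine coefficients by an empirical mean with variance at most $1/m$. ∎

## Appendix E: Proof of the Query Bound (Theorem 7)

We use the following result [3, Theorem 1.1]. There are absolute constants $\epsilon_0,c_1,c_2>0$ with this property. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi\in\mathbb R^M$ with $\|\xi\|_\infty\le K$. Let $T\subseteq\{v:\|v\|_1\le\sqrt S\}$ and $0<\epsilon<\epsilon_0$. If

$$
m\ge c_1K^2S\,\epsilon^{-2}\log(eM)\log^2(K^2S/\epsilon),
$$

then, with probability at least $1-2\exp(-\epsilon^2m/(K^2S))$,

$$
\sup_{v\in T}\Big|\frac1m\sum_i\langle v,\xi_i\rangle^2-\mathbb E\langle v,\xi\rangle^2\Big|\le c_2\epsilon\Big(1+\sup_{v\in T}\mathbb E\langle v,\xi\rangle^2\Big).
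$$

Take $\xi=\big(\psi_\alpha(X)/\sqrt{p(X)}\big)_\alpha$. On a box $Q$ we have $p=1/(q\,\mathrm{vol}(Q))$, so we may take $K=\sqrt q$.

Let $T$ consist of the coefficient vectors supplied by Lemma 4 for all $h$ with $\|h\|=1$ and $R(h)\le2B\sqrt s$. Then we may take $S=4A^2B^2s$, and $\mathbb E\langle v,\xi\rangle^2=1$ on $T$. For a small absolute constant $\epsilon$, we obtain an event $E$ of probability at least $1-\delta$ on which $\|h\|_m\ge\frac12$ for all these $h$.

Put $\gamma=1/(4B\sqrt s)$. If instead $R(h)>2B\sqrt s\,\|h\|$, then $\gamma R(h)\ge\|h\|/2$. Hence, on $E$,

$$
\|h\|_m+\gamma R(h)\ge\tfrac12\|h\|\qquad\text{for all }h\in V.\tag{12}
$$

Now fix $k$ with $d(k)\le s$ and $f\in\mathcal F_k$. Put $g=\Pi f$ and $h=\hat g-g$. Optimality of $\hat g$, the triangle inequality and (4) give

$$
\|h\|_m+\gamma R(h)\le2\|g-y\|_m+\tfrac14\big(\|h\|+\|f\|_k\big).
$$

By (12), $\|h\|\le8\|g-y\|_m+\|f\|_k$ on $E$. Since $\mathbb E\|g-y\|_m^2=\|g-y\|^2$, Minkowski's inequality yields

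$$
\Big(\mathbb E\big[1_E\|\hat g-y\|^2\big]\Big)^{1/2}\le9\|g-y\|+\|f\|_k\le\sqrt{82}\,\big(\|g-y\|^2+\|f\|_k^2\big)^{1/2}.
$$

Taking the infimum over $f$ and $k$ completes the proof. ∎

## References

1. A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.
2. H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
3. S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 2021.
4. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
5. Y. Chen, Y. Chi. Robust spectral compressed sensing via structured matrix completion. *IEEE Trans. Inf. Theory*, 2014.
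6. X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
7. D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
8. A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 2009.
9. J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.
10. V. Koltchinskii, M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.
11. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.
12. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
13. H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006.
14. R. Meyer, C. Musco. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.
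15. C. Micchelli, M. Pontil. Learning the kernel function via regularization. *JMLR*, 2005.
16. J. Naram, T. K. Sinha, P. Kumar. Structured low-rank tensor learning. arXiv:2305.07967.
17. D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
18. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
19. B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
20. N. Srebro, S. Ben-David. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.
21. S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 2008.
22. A. Wilson, R. Adams. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.
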